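\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[A uniformly convex mean field game of controls]{A short proof of uniqueness for a uniformly convex mean field game of controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graber and Matter studied a first-order mean field game in which the players interact through their mean velocity. Suppose the terminal cost is convex and the Lagrangian is $c$-convex in position and velocity, with mixed derivatives in the aggregate bounded by $M<c/\sqrt2$. Their theorem says that the error map is strongly monotone and that there is exactly one equilibrium on any time horizon. We prove it by adding two cost inequalities and applying Banach's fixed point theorem, for every initial distribution for which the error map is defined. The PDE system then has at most one classical solution, and exactly one under a tail condition that all compactly supported initial distributions satisfy. For Lagrangians independent of position, we prove their companion results in dimension one and show that these fail in every higher dimension.
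\end{abstract}

\keywords{mean field games of controls, uniqueness, best response, contraction}

\maketitle

\tableofcontents

\section{Introduction}

Mean field games \cite{LL07,HMC06} model competition among a continuum of small players. One speaks of a game of controls when the players feel each other's actions as well as each other's states. A typical case is Cournot competition for an exhaustible resource \cite{CS17}, where each producer responds to a single aggregate $Q(t)$, the total rate of production.

On long time horizons, uniqueness of the equilibrium is usually deduced from a monotonicity condition. For games of controls, the Lasry--Lions condition is used in \cite{CL18} and displacement monotonicity in \cite{JM25,Mey26}. Following an idea of Graber and M\'esz\'aros \cite{GM23}, Graber and Matter \cite{GM24} work with the \emph{error map} $E$, which compares an aggregate $Q$ with the aggregate produced by the best responses to $Q$. Their main result \cite[Theorems 2.12 and 2.14]{GM24} concerns convex terminal costs and Lagrangians whose uniform convexity in position and velocity dominates their coupling to $Q$ (Assumption \ref{as:convex} below). It states that $E$ is strongly monotone and that the game has a unique solution.

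The proof in \cite{GM24} differentiates the Euler--Lagrange equations with respect to $Q$, derives an energy estimate for the linearized problem, integrates it along segments, and invokes the Minty--Browder theorem. The only other route we know goes through displacement monotonicity (Remark \ref{rem:displacement}). It requires solving a coupled forward-backward system, under global Lipschitz bounds that are not assumed here.

In this paper we compare costs directly. Let $x_0,x_1$ be one player's best responses to $Q_0,Q_1$, and exchange them. By convexity, the total loss is at least $c\norm{x_1-x_0}_{H^1}^2$. By the bound on the coupling, it is at most $\sqrt2M\norm{x_1-x_0}_{H^1}\norm{Q_1-Q_0}_{L^2}$. Hence the best response is a contraction when $c^2>2M^2$, and monotonicity, existence and uniqueness follow together (Theorem \ref{thm:main}). The argument uses no Euler--Lagrange equation, no derivative of the best response, and no monotone operator theory.

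The ingredients are known. The comparison of costs is a standard stability estimate for minimizers \cite[Proposition 4.32]{BS00}. Parise and Ozdaglar \cite{PO23} use strong concavity to make the best response of a static graphon game a contraction, and Neuman and Tuschmann \cite{NT25} treat dynamic games in the same spirit. Our observation is that, in the $H^1$ norm on paths, the hypothesis of \cite{GM24} is a contraction condition of this kind.

Two statements of \cite{GM24} need qualification. First, no hypothesis is placed there on the initial distribution $m_0$, but some integrability is necessary (Example \ref{ex:tails}). Theorem \ref{thm:main} assumes only that $E$ is defined. For the PDE system we prove uniqueness for every $m_0$, and existence of a classical solution under a tail condition. That condition holds for compactly supported $m_0$, the setting of the results in \cite[Section 4]{Car13} on which \cite{GM24} relies. Second, the companion results for Lagrangians independent of position \cite[Theorems 2.6, 2.7 and 2.13]{GM24} are false in dimension $d\ge2$ (Example \ref{ex:plane}). We prove them for $d=1$.

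After setting up the model, we treat Lagrangians independent of position in Section \ref{sec:free}. Section \ref{sec:convex} contains the main proof and does not depend on Section \ref{sec:free}. Section \ref{sec:pde} supplies the passage from equilibria to the PDE system, which \cite{GM24} leaves to standard theory. The examples are in Section \ref{sec:examples}.

\subsection{The Model}
Throughout, $T>0$, $m_0$ is a probability measure on $\R^d$, and $g\in C^2(\R^d)$ is convex. The Lagrangian $L(x,v,Q)$ is $C^2$ on $\R^{3d}$ and convex in $(x,v)$, with $D^2_{vv}L>0$. As in \cite{GM24}, the Hamiltonian
\[
H(x,p,Q)=\sup_{v\in\R^d}\big(p\cdot v-L(x,v,Q)\big)
\]
is understood to be finite, that is, $L$ is superlinear in $v$. (This is automatic in the uniformly convex case.) Then $p\mapsto D_pH$ is the inverse of $v\mapsto D_vL$, and the implicit function theorem gives $H\in C^2$ with
\begin{equation}\label{eq:HpQ}
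D^2_{pQ}H=-(D^2_{vv}L)^{-1}D^2_{vQ}L .
\end{equation}
We write $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2([0,T],\R^d)$, and $\norm{x}_{H^1}^2=\norm{x}^2+\norm{\dot x}^2$. For matrices, $|\cdot|$ is the operator norm.

Given $Q$, a player starting at $a$ minimizes
\[
J_Q(x)=\int_0^T L\big(x(t),\dot x(t),Q(t)\big)\dif t+g(x(T))
\]
over paths $x\in H^1$ with $x(0)=a$. In both cases below $J_Q$ is strictly convex on these paths, so there is at most one minimizer $x(t;a,Q)$. The error map is
\begin{equation}\label{eq:E}
E[Q](t)=Q(t)+\int_{\R^d}\dot x(t;a,Q)\dif m_0(a).
\end{equation}
We say $E[Q]$ is \emph{defined} if the minimizer exists for $m_0$-a.e.\ $a$, its velocity is integrable with respect to $\mathrm{d}t\otimes m_0$, and \eqref{eq:E} belongs to $L^2$. An \emph{equilibrium} is a $Q\in L^2$ with $E[Q]=0$. In \cite{GM24} the paths are specified by the Euler--Lagrange equations. Solutions of those equations are minimizers by convexity, so the error map is the same.

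The associated PDE system, with $b(x,t):=D_pH(x,-D_xu(x,t),Q(t))$, is
\begin{subequations}\label{eq:mfg}
\begin{align}
-\partial_tu+H(x,-D_xu,Q)&=0, \qquad u(\cdot,T)=g,\label{eq:hj}\\
\partial_tm+\nabla\cdot(bm)&=0, \qquad m|_{t=0}=m_0,\label{eq:ce}\\
Q(t)+\int_{\R^d}b(x,t)\dif m_t(x)&=0 \qquad\text{for a.e. }t.\label{eq:clearing}
\end{align}
\end{subequations}
The reflection $x\mapsto-x$, which preserves all our hypotheses, gives the sign convention of \cite[(1.1)]{GM24}. A (classical) \emph{solution} consists of $u\in C^1(\R^d\times[0,T])$, a continuous $Q$ on $[0,T]$, and a narrowly continuous curve of probability measures $m_t$ with $\int_0^T\!\int|b|\dif m_t\dif t<\infty$. Equation \eqref{eq:ce} is understood in the sense of distributions.

\section{Analysis of the Error Map}

\subsection{When the running cost is independent of position}\label{sec:free}
This subsection is a shortened, Lagrangian form of the computation in \cite[Section 2.1]{GM24}, under the same hypothesis.

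\begin{assumption}\label{as:free}
$L=L(v,Q)$, and the matrix $I-(D^2_{vv}L)^{-1}D^2_{vQ}L$ defines a positive definite quadratic form at every point.
\end{assumption}

\begin{lemma}\label{lem:constant}
Under Assumption \ref{as:free}, in any dimension, every continuous equilibrium is constant.
\end{lemma}
\begin{proof}
Varying an optimal velocity on the sets where it is bounded gives $D_vL(\dot x,Q)=-Dg(x(T))$ a.e. Thus $\dot x(t;a,Q)=D_pH(p_a,Q(t))$ with $p_a$ independent of $t$. The maps $F_a(q)=q+D_pH(p_a,q)$ are strictly monotone by \eqref{eq:HpQ}, and $\int F_a(Q(t))\dif m_0(a)=0$ for a.e.\ $t$. Subtracting this identity at two times $s,t$ and multiplying by $Q(t)-Q(s)$ shows that $Q(t)=Q(s)$.
\end{proof}

For constant $Q$, Jensen's inequality shows that optimal paths are straight lines. Their velocity $v(a,Q)$ minimizes the strictly convex, superlinear function $TL(v,Q)+g(a+Tv)$, so it is the unique solution of
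\begin{equation}\label{eq:foc}
D_vL(v,Q)+Dg(a+Tv)=0 .
\end{equation}

\begin{theorem}\label{thm:free}
Let $d=1$ and let Assumption \ref{as:free} hold. Then $E$ is strictly increasing on the set of constants at which it is defined. If also $L_{vv}\le M$, $g''\ge c>0$, and $m_0$ has a finite first moment, then
\[
\big(E[Q_1]-E[Q_0]\big)(Q_1-Q_0)>\frac{Tc}{M+Tc}\,|Q_1-Q_0|^2
\]
for all distinct $Q_0,Q_1\in\R$, and there is exactly one continuous equilibrium.
\end{theorem}
\begin{proof}
The assumption reads $L_{vQ}<L_{vv}$. Differentiating \eqref{eq:foc} gives
\[
1+\partial_Qv=\frac{L_{vv}-L_{vQ}+Tg''}{L_{vv}+Tg''}>\frac{Tg''}{L_{vv}+Tg''}=-T\partial_av .
\]
The last fraction lies in $[0,1)$, and under the additional bounds it is at least $Tc/(M+Tc)$. Integrating in $Q$ and in $a$ proves both monotonicity claims. Since $|v(a,Q)|\le|v(0,Q)|+|a|/T$, a finite first moment makes $E$ defined and continuous on $\R$. It therefore has exactly one zero, and Lemma \ref{lem:constant} finishes the proof.
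\end{proof}

Under the additional bounds $|\partial_av|\ge c/(M+Tc)$, so the finite first moment is also necessary for $E$ to be defined.

\subsection{When the running cost is uniformly convex}\label{sec:convex}
We turn to the main result, in any dimension.

\begin{assumption}\label{as:convex}
There are constants $c>0$ and $M\geq 0$ such that, on $\R^{3d}$,
\[
D^2_{(x,v)}L\ge cI,\qquad |D^2_{xQ}L|\le M,\qquad |D^2_{vQ}L|\le M,\qquad \delta:=\frac{\sqrt2M}{c}<1 .
\]
\end{assumption}

This is \cite[Assumption 2.8]{GM24} without the condition $D_xL\neq0$, which we do not need. The constant $M$ is written there along trajectories. It has to serve for all starting points and all $Q$, and we read it as a global bound, as the examples in that paper do.

Write $z=(x,v)$. Subtracting $L(0,0,Q)$ from $L$ changes neither the assumption nor the optimal paths, and it changes $u$ only by a function of time. We therefore assume $L(0,0,\cdot)=0$. Since $|D^2_{zQ}L|\le\sqrt2M=c\delta$,
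\begin{equation}\label{eq:mixed}
\big|L(z,q)-L(z,q')-L(z',q)+L(z',q')\big|\le c\delta\,|z-z'|\,|q-q'| .
\end{equation}
Taking $z'=0$, and using $L(z,q)\ge D_zL(0,q)\cdot z+\frac c2|z|^2$, we also get
\begin{equation}\label{eq:bounds}
|L(z,q)-L(z,0)|\le c|z||q|,\qquad L(z,q)\ge\tfrac c4|z|^2-C(1+|q|^2).
\end{equation}
So for $Q\in L^2$ the cost $J_Q$ takes values in $(-\infty,\infty]$. The set of paths on which it is finite contains the constants and does not depend on $Q$.

\begin{lemma}\label{lem:min}
Under Assumption \ref{as:convex}, for each $Q\in L^2$ and $a\in\R^d$ the minimizer $x=x(\cdot\,;a,Q)$ exists, depends continuously on $a$ in $H^1$, and satisfies
\begin{equation}\label{eq:growth}
J_Q(y)-J_Q(x)\ge\tfrac c2\norm{y-x}_{H^1}^2\qquad\text{whenever }y(0)=a .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:bounds} and the convexity of $g$, the cost is bounded below on paths starting at $a$. It is lower semicontinuous by Fatou's lemma, and
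\[
J_Q\big((1-\theta)x+\theta y\big)\le(1-\theta)J_Q(x)+\theta J_Q(y)-\tfrac c2\theta(1-\theta)\norm{y-x}_{H^1}^2
\]
for all paths $x,y$ and $0<\theta<1$. With $\theta=\frac12$, this shows that minimizing sequences are Cauchy. Letting $\theta\to0$ at the minimizer gives \eqref{eq:growth}. The minimal cost $U(a)$ is finite and convex, hence continuous. With $\theta=\frac12$ again, the squared distance between the minimizers from $a$ and $a'$ is at most $\frac4c\big(U(a)+U(a')-2U(\frac{a+a'}2)\big)$, which tends to $0$ as $a'\to a$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:convex} hold, and suppose $E[Q]$ is defined for at least one $Q\in L^2$. Then $E$ is defined on all of $L^2$,
\begin{equation}\label{eq:monotone}
\langle E[Q_1]-E[Q_0],Q_1-Q_0\rangle\ge(1-\delta)\norm{Q_1-Q_0}^2\qquad\text{for all }Q_0,Q_1\in L^2,
\end{equation}
and there is exactly one equilibrium.
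\end{theorem}
\begin{proof}
Fix $a$ and put $x_i=x(\cdot\,;a,Q_i)$. Add the inequalities \eqref{eq:growth} for $Q_0$ and $Q_1$. The terminal costs cancel, so \eqref{eq:mixed} and the Cauchy--Schwarz inequality give
\[
c\norm{x_1-x_0}_{H^1}^2\le J_{Q_0}(x_1)-J_{Q_0}(x_0)+J_{Q_1}(x_0)-J_{Q_1}(x_1)\le c\delta\norm{x_1-x_0}_{H^1}\norm{Q_1-Q_0}.
\]
Hence $\norm{\dot x_1-\dot x_0}\le\delta\norm{Q_1-Q_0}$ for every $a$. Averaging over $m_0$, we find that
\[
\Phi[Q]:=-\int_{\R^d}\dot x(\cdot\,;a,Q)\dif m_0(a)
\]
is defined on all of $L^2$ and is $\delta$-Lipschitz. Since $E[Q]=Q-\Phi[Q]$, inequality \eqref{eq:monotone} follows, and Banach's theorem gives exactly one zero of $E$.
\end{proof}

\begin{remark}
The constant $1-\delta$ is at least the constant $(1-\delta^2)/2$ obtained in \cite{GM24}. The proof also shows that iterated best responses converge to the equilibrium at the rate $\delta^n$, whatever the value of $T$.
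\end{remark}

\subsection{Well-posedness of the PDE System}\label{sec:pde}
It remains to match equilibria with solutions of \eqref{eq:mfg}. The arguments are the usual ones from dynamic programming (see \cite{CS04}). We write them out because no upper growth bound is imposed on $L$ or $g$.

Let $U(a,s)$ be the minimal cost on $[s,T]$ of a path starting from $a$, for a given $Q$. It is convex in $a$. If $Q$ is bounded and an optimal path $x$ is Lipschitz, the first variation gives a Lipschitz $p$ such that
\begin{equation}\label{eq:ham}
\dot x=D_pH(x,p,Q),\qquad \dot p=-D_xH(x,p,Q),\qquad p(T)=-Dg(x(T)).
\end{equation}
We also use the superposition principle \cite[Theorem 3.4]{AC14}. \emph{Let $b$ be Borel, and let a narrowly continuous curve of probability measures $m_t$ solve $\partial_tm+\nabla\cdot(bm)=0$ with $\int_0^T\!\int|b|\dif m_t\dif t<\infty$. Then the $m_t$ are the time marginals of a probability measure on the integral curves of $b$ on $[0,T]$.}

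\begin{lemma}\label{lem:pde}
Let Assumption \ref{as:free} or Assumption \ref{as:convex} hold.
\begin{enumerate}
\item If $(u,m,Q)$ solves \eqref{eq:mfg}, then $Q$ is an equilibrium and $m_t=x(t;\cdot,Q)_\#m_0$.
\item Let $Q$ be a continuous equilibrium. Suppose optimal paths exist from every $(a,s)$, with speed bounded locally in $a$ and uniformly in $s$. Then there is exactly one solution of \eqref{eq:mfg} with this $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $u$ is a $C^1$ solution of \eqref{eq:hj}, then along any path $y$,
\[
-\frac{\mathrm d}{\mathrm dt}u(y(t),t)=-D_xu\cdot\dot y-H(y,-D_xu,Q)\le L(y,\dot y,Q),
\]
with equality exactly when $\dot y=b(y,t)$. Thus every integral curve of $b$ on $[s,T]$ is optimal and has cost $u(y(s),s)$. Optimal paths are unique, so the superposition principle gives $m_t=x(t;\cdot,Q)_\#m_0$. Equation \eqref{eq:clearing} then reads $E[Q]=0$.

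(2) The function $U$ is locally bounded and convex in $a$, hence locally Lipschitz in $a$, uniformly in $s$. Dynamic programming and the speed bound make it locally Lipschitz in $s$ too. If $x$ is optimal from $(a,s)$, the cost of the translate $x+h$ is a differentiable function of $h\in\R^d$ that touches $U(a+h,s)$ from above at $h=0$. So the convex function $U(\cdot,s)$ is differentiable. Since limits of subgradients are subgradients, $D_xU$ is jointly continuous.

At any point $(a,s)$ with $s<T$ where $U$ is differentiable, dynamic programming gives
\[
-\partial_tU-D_xU\cdot v\le L(a,v,Q(s))\qquad\text{for all }v.
\]
Equality holds for the initial velocity of the optimal path, which is $C^1$ by \eqref{eq:ham}. Therefore $\partial_tU=H(x,-D_xU,Q)$ a.e. The right side is continuous, so $U$ is a $C^1$ solution of \eqref{eq:hj}.

Now let $u$ be any $C^1$ solution of \eqref{eq:hj}, with field $b$, and let $x$ be optimal from $(a,s)$. Peano's theorem gives a maximal backward integral curve $y$ of $b$ with $y(T)=x(T)$. By the proof of (1) it is optimal, so $x$ and $y$ solve \eqref{eq:ham} with the same terminal data. As $H\in C^2$, they agree on their common domain. Hence $y$ cannot blow up on $[s,T]$, and $x$ is an integral curve of $b$. In particular $u(a,s)=U(a,s)$. By the chain rule, $m_t=x(t;\cdot,Q)_\#m_0$ solves \eqref{eq:ce}, and \eqref{eq:clearing} holds because $E[Q]=0$. By (1), no other $m$ is possible.
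\end{proof}

\begin{theorem}\label{thm:pdefree}
Let $d=1$, let Assumption \ref{as:free} hold with $L_{vv}\le M$ and $g''\ge c>0$, and let $m_0$ have a finite first moment. Then \eqref{eq:mfg} has exactly one solution.
\end{theorem}
\begin{proof}
In view of Theorem \ref{thm:free} and Lemma \ref{lem:pde}, we only need the speed bound for constant $Q$. The optimal path from $(a,s)$ is a straight line with some velocity $v$. Comparing it with the constant path and using the convexity of $g$ gives $L(v,Q)+Dg(a)\cdot v\le L(0,Q)$. By superlinearity this bounds $v$ locally in $a$, in any dimension.
\end{proof}

In the uniformly convex case, one estimate gives both the speed bound and the continuity of the equilibrium.

\begin{lemma}\label{lem:speed}
Under Assumption \ref{as:convex} there is a nondecreasing $\rho:[0,\infty)\to[0,\infty)$, depending only on $L,g,T$, such that the optimal path from any $(a,s)$ against any $Q\in L^2$ satisfies
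\begin{equation}\label{eq:speed}
|\dot x(t)|\le\rho(|a|)+\rho(\norm{Q})+\delta|Q(t)|\qquad\text{for a.e. }t .
\end{equation}
If $D^2_{(x,v)}L$ and $D^2g$ are bounded, one can take $\rho(R)=C(1+R)$.
\end{lemma}
\begin{proof}
The optimal path exists by Lemma \ref{lem:min} on $[s,T]$. By \eqref{eq:bounds}, the convexity of $g$, and comparison with the constant path,
\[
\tfrac c8\int_s^T|\dot x|^2\dif t-C\big(1+|a|+\norm{Q}^2\big)\le U(a,s)\le T|L(a,0,0)|+c\sqrt T|a|\norm{Q}+g(a).
\]
Let $R\ge1$ and $|a|,\norm{Q}\le R$. These bounds confine $x$ to a ball $B_r$ with $r=r(R)\ge R$, and they bound $|U|$ on $B_{3r}\times[0,T]$ by some $N=N(R)$. By convexity, each $U(\cdot,t)$ is $K$-Lipschitz on $B_{2r}$ with $K=2N/r$.

Let $t<T$ be a Lebesgue point of $\dot x$, $Q$ and $L(x,\dot x,Q)$. Given $v\in\R^d$, put $y(\tau)=x(t)+(\tau-t)v$. For small $h>0$, dynamic programming gives
\[
\int_t^{t+h}L(x,\dot x,Q)\dif\tau\le\int_t^{t+h}L(y,v,Q)\dif\tau+K|y(t+h)-x(t+h)| .
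\]
Divide by $h$ and let $h\to0$, using \eqref{eq:mixed} with $z'=0$ to replace $Q(\tau)$ by $Q(t)$ on the right. At time $t$ we get $L(x,\dot x,Q)\le L(x,v,Q)+K|v-\dot x|$ for every $v$, so $|D_vL(x,\dot x,Q)|\le K$. Consequently
\[
c|\dot x|\le|D_vL(x,\dot x,Q)-D_vL(x,0,Q)|\le K+\max_{B_r}|D_vL(\cdot,0,0)|+M|Q| .
\]
Let $\rho(R)$ be the least nonnegative constant such that $|\dot x|\le\rho(R)+\delta|Q|$ a.e.\ whenever $|a|,\norm{Q}\le R$. It is finite and nondecreasing, which proves \eqref{eq:speed}. If the Hessians are bounded, then $r=O(R)$ and $N=O(R^2)$, so $\rho(R)=O(R)$ for $R\ge1$.
\end{proof}

\begin{theorem}\label{thm:pde}
Under Assumption \ref{as:convex}, system \eqref{eq:mfg} has at most one solution. It has exactly one if $\int\rho(|a|)\dif m_0(a)<\infty$. This includes every compactly supported $m_0$ and, when $D^2_{(x,v)}L$ and $D^2g$ are bounded, every $m_0$ with a finite first moment.
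\end{theorem}
\begin{proof}
By Lemmas \ref{lem:pde} and \ref{lem:speed}, solutions correspond one-to-one to continuous equilibria. Theorem \ref{thm:main} allows at most one of these.

Under the tail condition, $E[0]$ is defined by \eqref{eq:speed}, so Theorem \ref{thm:main} gives an equilibrium $Q$. We show that it is continuous. Averaging \eqref{eq:speed} gives $|Q(t)|\le C+\delta|Q(t)|$. Thus $Q$ is bounded and $|\dot x(t;a,Q)|\le\rho(|a|)+C$. Now \eqref{eq:ham} applies, and $Q(t)=F(t,Q(t))$ a.e., where
\[
F(t,q)=-\int_{\R^d}D_pH\big(x(t;a,Q),p(t;a,Q),q\big)\dif m_0(a).
\]
The integrand is continuous in $t$ and, by \eqref{eq:HpQ}, $\delta$-Lipschitz in $q$. It is therefore bounded by $\rho(|a|)+C+|q|$. By dominated convergence, the $\delta$-contractions $F(t,\cdot)$ of $\R^d$ depend continuously on $t$, and so do their fixed points. Hence $Q$ has a continuous representative.
\end{proof}

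The contraction at a fixed time in the last step is a familiar device in games of controls; see \cite{Kob22,LLLM26}.

\section{Examples and Limitations}\label{sec:examples}
We first explain the restriction to $d=1$ in Theorems \ref{thm:free} and \ref{thm:pdefree}. A product of positive matrices need not be positive, and this affects the step following (2.14) in \cite{GM24}.

\begin{example}\label{ex:plane}
For every $d\ge2$ and $T>0$, there are quadratic $L$ and $g$ satisfying Assumption \ref{as:free}, $D^2_{vv}L\le MI$ and $D^2g\ge cI>0$ for which $E$ is not strictly monotone. System \eqref{eq:mfg} has infinitely many solutions for some compactly supported $m_0$ and none for others.
\end{example}

For $d=2$, take the positive definite matrices
\[
S=\begin{pmatrix}3&-2\\-2&2\end{pmatrix},\quad
B=\begin{pmatrix}1&2\\2&5\end{pmatrix},\quad
G=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\quad\text{so that}\quad
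SB+G=\begin{pmatrix}0&-6\\0&11\end{pmatrix}.
\]
Set
\[
L(v,Q)=\tfrac12(v+Q-BQ)\cdot S(v+Q-BQ),\qquad g(x)=\tfrac1{2T}\,x\cdot Gx .
\]
The matrix in Assumption \ref{as:free} equals $B$, so all the hypotheses hold. If $m_0$ has mean $\bar a$, then for constant $Q$ equation \eqref{eq:foc} gives
\[
(S+G)E[Q]=(SB+G)Q-\tfrac1TG\bar a .
\]
Thus $E[Q]$ does not depend on the first component of $Q$. If $\bar a=0$, every $Q=(\lambda,0)$ is an equilibrium. Each one yields a solution, by Lemma \ref{lem:pde} and the speed bound in the proof of Theorem \ref{thm:pdefree}. If $\bar a=(1,0)$, then $G\bar a=(1,-2)$ is not a multiple of $(-6,11)$. There is then no constant equilibrium, and so no solution, by Lemmas \ref{lem:constant} and \ref{lem:pde}. For $d>2$, append an identity block to each of $S,B,G$.

The next example concerns the hypotheses on $m_0$.

\begin{example}\label{ex:tails}
Under Assumption \ref{as:convex} alone, $E$ may be nowhere defined. When it is defined, the equilibrium may be unbounded. In either case \eqref{eq:mfg} has no classical solution.
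\end{example}

Let $d=1$ and $g=0$. For $L=\frac12(v^2+x^2)$ the optimal path is $a\cosh(T-t)/\cosh T$, so $E$ is defined only if $m_0$ has a finite first moment.

For $L=\frac12(v^2+x^2+x^4)$ and $a\ge1$, the optimal path solves $\ddot x=x+2x^3$ with $\dot x(T)=0$. It is positive, decreasing and convex, and integrating twice gives $a\ge T^2x(T)^3$. Since $\dot x^2-x^2-x^4$ is conserved, $|\dot x(0)|\sim a^2$ as $a\to\infty$, and $\norm{\dot x}^2\le a|\dot x(0)|=O(a^3)$. Give $m_0$ the density $2a^{-3}$ on $[1,\infty)$. Then the equilibrium $Q(t)=\int|\dot x(t;a)|\dif m_0(a)$ lies in $L^2$, but it tends to infinity as $t\downarrow0$ by monotone convergence.

\begin{remark}\label{rem:displacement}
Assumption \ref{as:convex} implies displacement monotonicity. Indeed, for bounded random variables $Z_i=(X_i,V_i)$ and $Q_i=-\mathbb{E}V_i$,
\begin{align*}
\mathbb{E}\big[\big(D_zL(Z_1,Q_1)-D_zL(Z_0,Q_0)\big)\cdot(Z_1-Z_0)\big]
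&\ge c\,\mathbb{E}|Z_1-Z_0|^2-c\delta\,|Q_1-Q_0|\,\mathbb{E}|Z_1-Z_0|\\
&\ge c(1-\delta)\,\mathbb{E}|Z_1-Z_0|^2 .
\end{align*}
This is the structural hypothesis used in \cite{JM25} and \cite[Theorem 2.7]{Mey26}. Those results allow noise and more general interactions, but they require $D_xL$ and $Dg$ to be globally Lipschitz, which Theorem \ref{thm:main} does not.
\end{remark}

\end{document}
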